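# Smoothing in High-Dimensional State-Space Models up to the Optimal Interaction Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how strongly the components of a state-space model may interact if smoothing is to escape the curse of dimensionality. Suppose that each component has at most $\Delta$ neighbours, that these alter its transition density by a factor within $e^{\pm\lambda}$, and that $\tau$ measures the memory of an isolated component. Finke and Singh bounded the bias of blocked smoothers under very weak interactions. They also bounded the asymptotic variance of an idealised implementation by a quantity exponential in the block size. First, we show that if $\tau\Delta\lambda\le1/48$, an implementable fixed-lag smoother has local mean-square error $O(1/N)$ on every graph. The bound is non-asymptotic and uniform in the horizon $T$ and the dimension $V$, and the cost is $O(TV[N+\log(TV)])$. When $\tau\Delta\lambda$ exceeds an absolute constant, the problem is NP-hard. We then prove the bias bound of Finke and Singh in the same range on lattices, and for $\tau\Delta^{3/2}\lambda\le1/48$ on general graphs. Both ranges are of optimal order.

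## I. Introduction

Smoothed expectations are the main input to gradient-ascent and expectation–maximisation algorithms for state-space models. Standard particle approximations of them generally need a sample size that is exponential in the model dimension [1], [2].

For *filtering*, Rebeschini and van Handel [3], [4] proved that blocking removes this dependence when interactions are local and weak. Variants of their algorithm appear in [5], [6].

For *smoothing*, the corresponding theory is due to Finke and Singh [1, Propositions 2 and 3]. At a component $v$ of a block $K$, their squared bias and asymptotic variance add up to
$$
O\bigl(e^{-c\,d(v,\partial K)}+N^{-1}e^{c'\operatorname{card}K}\bigr). \tag{1}
$$
The variance term assumes independent draws from an intractable filter. On a $d$-dimensional lattice, optimising (1) over cubes gives only $\exp(-c(\log N)^{1/d})$. Other work treats factorial hidden Markov models [7] and blocked Markov chain samplers [8], [9].

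The range of validity of (1) is also narrow. Write $\lambda$ for the interaction strength, $\Delta$ for the neighbourhood size and $\tau$ for the memory of a single component (Assumption 1 below). For $\tau=1$, the bias analysis in [3] needs $\lambda=O(\Delta^{-3})$, and Dobrushin's criterion [10] gives $\lambda=O(\Delta^{-2})$. The widest range we know for any polynomial-time method is $\lambda=O(\Delta^{-3/2})$, which follows for finite state spaces from Barvinok's zero-free region [11]. For $\tau>1$, the threshold in [4] is a constant depending on $\tau$ and $\Delta$.

This work replaces (1) by $O(1/N)$ and finds the correct range. The contributions are in Section III.

- In Subsection III-B, we show that spatial blocking fails on lattices if $\tau\Delta\lambda$ is large, and on trees if $\tau\Delta^{3/2}\lambda$ is large. For large $\tau\Delta\lambda$, smoothing is NP-hard (Proposition 1).
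- In Subsection III-C, we give a smoother which only ever simulates one spatial component at a time.
- In Subsection III-D, we prove that it attains the Monte Carlo rate at nearly linear cost on every graph when $\tau\Delta\lambda\le1/48$ (Proposition 2 and Corollary 1). We also prove the bias bound for the smoother of [1] up to the two thresholds above (Proposition 3).

The proofs use the Bochner method for spectral gaps [12]–[14]; see [15] for recent work on block dynamics. Our main step is a weighted Bochner inequality that allows slowly mixing components and does not depend on how many components share an interaction term. Other borrowed techniques are credited where they are used.

## II. Blocked Filtering and Smoothing

This section fixes notation and recalls the approximation studied in [1].

### A. Class of Models

Let $\mathbb V$ be the vertex set of a connected graph with $V$ vertices and graph distance $d$. For an integer $R\ge1$, put $\mathcal N(v)=\{w:d(v,w)\le R\}$, and suppose that $\operatorname{card}\mathcal N(v)\le\Delta$.

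Component $v$ takes values in a Polish space with reference measure $\psi_v$. It has positive initial, transition and observation densities $m_v$, $p_v$ and $g_v$. We call $z=(t,v)$ a *site*. For fixed observations, let $\gamma_{t,v}$ be the probability measure proportional to $g_v(\,\cdot\,,y_{t,v})\psi_v$, with an extra factor $m_v$ if $t=1$. The normalising constants are assumed finite. The joint smoothing distribution is
$$
\mathbb Q_T(dx)\propto\prod_{z}\gamma_z(dx_z)\prod_{t=2}^T\prod_{v\in\mathbb V}p_v(x_{t-1,\mathcal N(v)},x_{t,v}). \tag{2}
$$
We wish to integrate local functions, and additive functionals
$$
F_T(x)=\sum_{t=1}^T\sum_{v\in\mathbb V}f_{t,v}(x_{t-1,\mathcal N(v)},x_{t,v}),\qquad |f_{t,v}|\le1, \tag{3}
$$
where $f_{1,v}$ depends only on $x_{1,v}$.

A *window* $W$ is the product of a time interval and a set of vertices. We write $\mathbb Q_W^\xi$ for the conditional law of $x_W$ under (2), given that $x=\xi$ outside $W$.

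### B. The Blocked Smoother

Let $\mathcal K$ be a partition of $\mathbb V$. A subscript $K\in\mathcal K$ denotes a product over $v\in K$. Put $\mathcal N(K)=\bigcup_{v\in K}\mathcal N(v)$ and $\partial K=\{v\in K:\mathcal N(v)\not\subseteq K\}$.

The blocked filter $\tilde\pi_t=\bigotimes_K\tilde\pi_{t,K}$ is defined by $\tilde\pi_{1,K}=\gamma_{1,K}$ and
$$
\tilde\pi_{t,K}(dx')\propto\gamma_{t,K}(dx')\int p_K(x,x')\,\tilde\pi_{t-1,\mathcal N(K)}(dx).
$$
The blocked smoother of [1] targets
$$
\bar{\mathbb Q}_T(dx)=\tilde\pi_{T,K}(dx_{T,K})\prod_{t=1}^{T-1}\frac{p_K(x_{t,\mathcal N(K)},x_{t+1,K})\,\tilde\pi_{t,\mathcal N(K)}(dx_{t,\mathcal N(K)})}{\int p_K(x',x_{t+1,K})\,\tilde\pi_{t,\mathcal N(K)}(dx')}. \tag{4}
$$

## III. Smoothing up to the Threshold

We first show what no method can achieve, and then match these limits.

### A. Assumptions

**Assumption 1 (memory and interaction).** There are $\tau\ge1$, $\lambda\ge0$, constants $a_v>0$ and functions $q_v$ with $a_v\le q_v\le\tau a_v$ such that
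$$
e^{-\lambda}q_v(x_v,x_v')\le p_v(x_{\mathcal N(v)},x_v')\le e^{\lambda}q_v(x_v,x_v').
$$

This is the class of transitions in [4]. The condition $\varepsilon^{-1}\le p_v\le\varepsilon$ of [1] is the case $\tau=1$, $\lambda=\log\varepsilon$. No upper or lower bounds on $g_v$ are needed.

**Assumption 2 (local simulation).** At unit cost, we can sample from each $\gamma_z$ and evaluate $a_v$, $p_v$, $q_v$ and $f_{t,v}$.

This replaces the draws from a $V$-dimensional filter that are assumed in [1, Proposition 2].

### B. Breakdown under Strong Interactions

The following result is proved in Appendix A. All its models have binary states and satisfy Assumption 1, and their horizon $T$ depends only on $\tau$.

**Proposition 1 (limits of smoothing).** *There are absolute constants $C,c>0$ such that the following hold for all $\tau\ge1$, $\lambda\in(0,1]$ and integers $\Delta\ge C$.*

1. *Let $\Delta=2R^2+2R+1$ and $\tau\Delta\lambda\ge C$. For every $r$, there are a model on a box in $\mathbb Z^2$, a vertex $o$, and two observation sequences which agree within distance $r$ of $o$, such that the two values of $\mathbb Q_T(x_{1,o})$ differ by at least $c$.*
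2. *Let $\tau\Delta^{3/2}\lambda\ge C$. Then the same holds on a tree with $R=1$, with a difference of at least $\Delta^{-1/2}$.*
3. *Let $\tau\Delta\lambda\ge C$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomised algorithm estimates $\mathbb Q_T(x_z)$ with mean-square error $1/N$, for all such models, observations and sites, in time polynomial in $V$ and $N$.*

Take $K$ to be a large ball around $o$, and let all other blocks be singletons. Then (4) uses only observations within distance $RT$ of $K$. Parts 1 and 2 therefore show that its bias need not tend to zero as $d(o,\partial K)\to\infty$.

In particular, [1, Proposition 3] requires a restriction on $\varepsilon$. None is printed there, but one is inherited from the result of [4] used in its proof.

### C. Proposed Algorithm

*1) Segments and factors.* Put $\ell=\lceil3\tau\rceil$ and $b=2\ell\Delta\lambda$, so that $b\le8\tau\Delta\lambda$. We measure space–time distances by
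$$
\varrho\bigl((t,v),(t',v')\bigr)=\max\Bigl\{\frac{|t-t'|}{\ell},\frac{d(v,v')}{2R}\Bigr\}.
$$

For $k\in\mathbb Z$, the *segment* $i=(k,v)$ of a window $W$ consists of the sites $(t,v)\in W$ with $|t-k\ell|<\ell$. Its *centre* is $(k\ell,v)$. Empty segments are discarded, and $n_W$ is the number that remain. Overlapping time blocks were also used in [8].

For $2\le t\le T$, the *factor* $a=(t,w)$ has *support* $\{t-1,t\}\times\mathcal N(w)$ and value
$$
\phi_a(x)=\log\frac{p_w(x_{t-1,\mathcal N(w)},x_{t,w})}{q_w(x_{t-1,w},x_{t,w})}\in[-\lambda,\lambda].
$$
Write $i\in a$ if segment $i$ meets this support, and set $H_i=\sum_{a\ni i}\phi_a$. The sum has at most $2\ell\Delta$ terms, so $|H_i|\le b$.

*2) The sampler.* Fix an integer $L\ge1$ and cut time into consecutive intervals of length $\ell L$, the last of which may be shorter. A *cell* is the product of one such interval and a block $K\in\mathcal K$. Its window consists of all sites within $\varrho$-distance $L$ of it. The constant $c_0$ below depends only on $\tau$ and $\Delta$.

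**Algorithm 1 (blocked refresh smoothing).**

1. Do the following independently for every cell, with $W$ its window.
   - (i) Fix arbitrary values $\xi$ outside $W$. Draw $x_z\sim\gamma_z$ independently for $z\in W$.
   - (ii) In one *step*, choose a segment $i$ uniformly. With probability $e^{-b-H_i(x)}$, redraw it from the law proportional to the product of the $\gamma$- and $q$-terms that involve it. A *sweep* consists of $3n_W$ steps.
   - (iii) Discard $\lceil c_0(L+\log\operatorname{card}W)\rceil$ sweeps. For a function $f$ of $x_W$, let $\hat f$ be its average over the states reached after each of the next $N$ sweeps.
2. Return $\hat F_T=\sum_{t,v}\hat f_{t,v}$, taking $\hat f_{t,v}$ from the cell that contains $(t,v)$.

A segment can be redrawn by rejection from $\bigotimes\gamma_z$, with acceptance probability at least $\tau^{-2\ell}$. The expected cost of a step thus depends only on $\tau$ and $\Delta$. A window can be processed as soon as its last observation arrives, so the algorithm runs online with lag at most $2\ell L$.

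### D. Theoretical Analysis

The proofs are in Appendix B. The growth of the graph enters through
$$
\kappa=\max_{v}\sum_{w}e^{-d(v,w)/(8R)}.
$$
We always have $\kappa\le V$. On a box in $\mathbb Z^d$, we have $\kappa\le(1+16R)^d$.

*1) Variance.* Here $\|\cdot\|_2$ is the root mean square over the randomness of the algorithm.

**Proposition 2 (finite-sample error).** *Let Assumption 1 hold with $\tau\Delta\lambda\le1/48$. There are $c_0,c_1$, depending only on $\tau$ and $\Delta$, such that the following hold for every graph, partition and observation sequence, and all $T,L,N\ge1$.*

1. *If $|f|\le1$ depends on a set $\Lambda$ of sites, all within $\varrho$-distance $1/2$ of a cell, then the estimate from that cell satisfies*
$$
\|\hat f-\mathbb Q_T(f)\|_2\le\frac{3}{2\sqrt N}+c_1\sqrt\kappa\,\operatorname{card}(\Lambda)\,e^{-L/4}.
$$
2. *For the additive functional (3),*
$$
\|\hat F_T-\mathbb Q_T(F_T)\|_2\le c_1\sqrt{TV/N}+c_1TV\sqrt\kappa\,e^{-L/4}.
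$$

In contrast to (1), the block size does not appear.

*2) Bias.* We now return to the blocked smoother (4).

**Proposition 3 (bias of blocking).** *Let Assumption 1 hold. Let $|f|\le1$ depend only on $x_{r,J}$, where $r\le T$ and $J\subseteq K\in\mathcal K$.*

1. *If $\tau\Delta\lambda\le1/48$, then*
$$
|\bar{\mathbb Q}_T(f)-\mathbb Q_T(f)|\le8\sqrt\kappa\,\operatorname{card}(J)\,e^{-d(J,\partial K)/(8R)}.
$$
2. *If $\tau\Delta^{3/2}\lambda\le1/48$, then*
$$
|\bar{\mathbb Q}_T(f)-\mathbb Q_T(f)|\le2\sqrt{\operatorname{card}J}\;e^{-d(J,\partial K)/(4R)}.
$$

Part 1 is dimension-free on lattices, and Part 2 is dimension-free on all graphs. By Proposition 1, both hypotheses have the optimal order in $\tau$ and in $\Delta$. The exponent $3/2$ is the one that governs complex zeros in [11].

*3) Consistency.* Enlarging a window no longer inflates the variance bound, so the bias can be made negligible.

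**Corollary 1.** *Let Assumptions 1 and 2 hold with $\tau\Delta\lambda\le1/48$.*

1. *On every graph, Algorithm 1 attains mean-square error $O(1/N)$ for each $f_{t,v}$, and $O(TV/N)$ for $F_T$, at expected cost $O(TV[N+\log(TV)])$. The constants depend only on $\tau$ and $\Delta$.*
2. *On a box in $\mathbb Z^d$, it attains mean-square error $O(1/N)$ for each $f_{t,v}$ at expected cost $O(NTV)$, in parallel over space and with lag $O(1+\log N)$. The constants also depend on $d$ and $R$.*

*Proof.* For Part 1, take $\mathcal K=\{\mathbb V\}$ and $L=1+\lceil2\log(NTV^2)\rceil$. Then $\sqrt\kappa\,e^{-L/4}\le(NTV)^{-1/2}$, and each site lies in at most three windows.

For Part 2, take $L=1+\lceil2\log N\rceil$ and cubic blocks of side $RL$. Each site lies in at most $3\cdot5^d$ windows, each of size $O(L^{d+1})$. ∎

In the range $\Delta^{-3/2}\ll\tau\lambda\ll\Delta^{-1}$, there are therefore graphs on which every spatially local smoother fails, although smoothing at the Monte Carlo rate still takes nearly linear time.

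## IV. Summary

Dimension-free smoothing is possible at nearly linear cost when $\tau\Delta\lambda$ is below one absolute constant, and is NP-hard above another. Spatial blocking reaches this threshold on lattices. On general graphs it stops at the smaller threshold set by $\tau\Delta^{3/2}\lambda$.

Several limitations remain:

- The thresholds are sharp only up to constant factors, and they concern guarantees that hold for all observation sequences.
- Proposition 2 concerns Algorithm 1, not the particle implementation in [1].
- Our value of $c_0$ is of order $(2\tau\Delta)^{O(\tau)}$, and we report no simulations.
- Like the theory in [1], Assumption 1 excludes linear-Gaussian transitions.

## Appendix A: Proof of Proposition 1

### A. A Common Construction

We use observations to induce a spin system, as was done in [20]. At the price of a factor 2 in $C$, assume that $\tau$ is an integer. Put
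$$
n=\lceil\tau/100\rceil,\qquad T=n+1,\qquad \rho=\frac{\tau-1}{\tau+1}.
$$
States lie in $\{-1,1\}$, with $\psi_v$ the uniform law and $m_v\equiv1$. Observations lie in $\{-1,0,1\}$, with $g_v(x,y)=(1+xy/2)/3$. There are two kinds of vertex.

- A *spin* $u$ has $p_u=q_u=1+\rho x_ux_u'$.
- A *sensor* $w$ has $q_w\equiv1$ and $p_w=1+2\beta x_w'\Phi_w(x)$. Here $\Phi_w$ is an even function of the spins in $\mathcal N(w)$, with $|\Phi_w|\le1$.

Assumption 1 holds whenever $0\le\beta\le\lambda/4$.

Let all sensors observe $1$ at times $2,\dots,T$. Observations that are not specified are $0$. After summing out the other variables, the spins at times $1,\dots,n$ have law proportional to
$$
\prod_{u}\prod_{t<n}(1+\rho x_{t,u}x_{t+1,u})\ \prod_u\prod_{t\le n}\bigl(1+\tfrac12x_{t,u}y_{t,u}\bigr)\ \prod_w\prod_{t\le n}\bigl(1+\beta\Phi_w(x_t)\bigr).
$$
Negating all spin observations negates all spin means. For Parts 1 and 2, it thus suffices to bound $\mathbb Q_T(x_{1,o})$ from below when the non-zero spin observations are arbitrarily far from $o$.

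We use a standard consequence of the random-cluster representation and its comparison with independent percolation [23, Chapters 1 and 3].

**(P)** *Consider a law proportional to $\prod_{e=\{z,z'\}}(1+r_ex_zx_{z'})$ on a finite multigraph, with $r_e\in[0,1)$ and one ghost vertex fixed at $+1$. The mean of $x_z$ is at least the probability that $z$ is joined to the ghost when edges are open independently with probabilities $r_e$.*

In this percolation, all $n-1$ time edges of a given spin are open with probability $\rho^{n-1}\ge0.98$.

### B. Part 1

Let $m=\lceil R/2\rceil$, which is at least 2 for large $C$. Take a large box tiled by squares $u+[0,m)^2$, with $u\in(m\mathbb Z)^2$. The points $u$ are the spins, and $o$ is the central one.

Every vertex of the square of $u$ is within distance $2m-1\le R$ of $u$ and of the next spins to the east and north. Assign $k=\lfloor(m^2-1)/2\rfloor\ge\Delta/80$ of these vertices to each of the two coarse edges $\{u,u'\}$, with $\Phi_w=x_ux_{u'}$. Unused sensors have $\Phi_w=0$. Take $\beta=\lambda/4$, and let the outermost spins observe $1$ at time 1.

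For large $C$ we have $nk\beta\ge4$. Each coarse edge then has an open copy with probability at least $1-e^{-4}>0.98$.

Call a spin *good* if all its time edges are open and its east and north edges, where present, have open copies. Spins are good independently with probability at least $0.98^3>0.94$. This exceeds the critical probability of site percolation on $\mathbb Z^2$.

Hence $o$ is joined to an outermost spin with probability bounded below by an absolute constant. That spin is joined to the ghost, independently, with probability $1/2$. Now apply (P).

### C. Part 2

We use majority functions, in the spirit of [21]. Take a rooted tree of large even depth in which every non-leaf has $k=\Delta-2\ge21$ children. Even levels are spins and odd levels are sensors. A sensor $w$ with parent $u$ has
$$
\Phi_w=x_u\operatorname{sgn}\Bigl(\sum_{u'\text{ child of }w}x_{u'}\Bigr).
$$
Put $\beta=16/(nk^{3/2})$. Then $n\beta\le1/6$, and $\beta\le\lambda/4$ for large $C$. The leaves observe $1$ at all times $t\le n$.

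We claim that every spin, in the model restricted to its own subtree, has mean at least $2/\sqrt k$ at each time $t\le n$. For leaves, (P) gives the lower bound $1/2$.

Suppose the claim holds for the grandchildren of $u$. A child $w$ of $u$ multiplies the weight of the path $x_{1:n}$ of $u$ by
$$
M(x)=\mathbb E\prod_{t\le n}(1+\beta x_t\sigma_t).
$$
Here $\sigma_t$ is the sign of a sum of $k$ independent spins, each with mean at least $2/\sqrt k$. Chebyshev's inequality gives $\mathbb P(\sigma_t\ne1)\le1/4$.

Reweighting by $\prod_{s\ne t}(1+\beta x_s\sigma_s)$ increases probabilities by a factor of at most $((1+\beta)/(1-\beta))^n\le3/2$. The reweighted mean of $\sigma_t$ is therefore at least $1/4$. It follows that $M(x)/\prod_t(1+\beta x_t/4)$ is increasing in each coordinate.

By the FKG inequality, the mean of $x_{t,u}$ can only decrease if each $M$ is replaced by $\prod_t(1+\beta x_t/4)$. By (P), this mean is at least
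$$
0.98\bigl(1-e^{-nk\beta/4}\bigr)=0.98\bigl(1-e^{-4/\sqrt k}\bigr)\ge2/\sqrt k.
$$
This proves the claim. Take $o$ to be the root.

### D. Part 3

As is usual for spin systems (see [22]), we reduce from MAX-CUT. For some $\epsilon_0>0$, it is NP-hard to approximate the maximum cut size $\mathrm{MC}$ of a cubic graph within relative error $\epsilon_0$ [24]. We may take the graph to be connected.

Let its $n_0$ vertices be the spins, and take $R=1$. Replace each edge $\{u,u'\}$ by $k=\lfloor(\Delta-1)/3\rfloor$ paths of length two. Their midpoints are sensors with $\Phi_w=-x_ux_{u'}$. Choose a rational $\beta\in[\lambda/5,\lambda/4]$.

Up to an explicit factor, the likelihood is
$$
Z=\mathbb E\exp\Bigl(\vartheta\sum_{t\le n}\operatorname{cut}(x_t)\Bigr),\qquad \vartheta=k\log\frac{1+\beta}{1-\beta},
$$
where the expectation is under the prior. A spin stays at a prescribed value for $t\le n$ with probability at least $0.49>e^{-1}$. Hence
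$$
\vartheta n\,\mathrm{MC}-n_0\le\log Z\le\vartheta n\,\mathrm{MC}.
$$
Since $\mathrm{MC}\ge3n_0/4$, knowing $Z$ within a factor $e$ determines $\mathrm{MC}$ within relative error $3/(\vartheta n)$. This is less than $\epsilon_0$ for large $C$.

When all observations are $0$, the likelihood is $3^{-TV}$. Changing $y_z$ from $0$ to $1$ multiplies it by $1+\mathbb Q_T(x_z)/2\in[1/2,3/2]$, where $\mathbb Q_T$ is taken before the change. At most $TV$ changes are needed.

Estimate each ratio with $N=400(TV)^3$. By Chebyshev's inequality and a union bound, this gives $Z$ within a factor $e$ with probability at least $3/4$. Thus $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$. ∎

## Appendix B: Proofs for Subsection III-D

### A. Outline

Lemmas 1 and 2 give a spectral gap and a weighted covariance bound. Lemma 3 deduces that boundary values have little effect, and Lemma 4 controls the burn-in. Throughout, $b\le1/6$, and $|\cdot|$ applied to a set denotes its cardinality.

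Fix a window $W$. Call $\mu$ *admissible* if $\mu=e^H\nu/Z$, where
$$
\nu(dx)\propto\prod_{z\in W}\gamma_z(dx_z)\prod_{(t-1,v),(t,v)\in W}q_v(x_{t-1,v},x_{t,v}),\qquad H=\sum_a\phi_a .
$$
Here the $\gamma_z$ may be *any* probability measures. Each $\phi_a$ may be *any* function bounded by $\lambda$ that depends only on the sites of $W$ in the support of $a$.

Every $\mathbb Q_W^\xi$ is admissible, once the $q$-terms that cross the ends of $W$ are absorbed into the $\gamma_z$. The class is closed under single-site tilts. It is also closed under conditioning on sites, which replaces some $\gamma_z$ by point masses.

We use the following facts about segments.

- Each site lies in one or two segments, and each segment has fewer than $2\ell$ sites.
- If $(k,v)\in(t,w)$, then $v\in\mathcal N(w)$ and $(k-1)\ell<t\le(k+1)\ell$.
- Hence a factor contains at most $2\Delta$ segments. Their centres are within distance 1 of each other and of every site in its support.

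Segments $(k,v)$ and $(k+1,v)$ are called *adjacent*. Distances from a segment are measured from its centre.

Let $E_i$ be conditional expectation under $\nu$ given all sites outside segment $i$. Define
$$
D_i=I-E_i,\qquad A_i=e^{-H_i}D_i,\qquad A=\sum_iA_i .
$$
Since $H-H_i$ does not depend on segment $i$,
$$
\mathcal E_i(f,h):=\mu(hA_if)=Z^{-1}\nu\bigl(e^{H-H_i}D_if\,D_ih\bigr).
$$
Thus $A_i$ is self-adjoint and non-negative on $L^2(\mu)$. Writing $\mathcal E_i(f)=\mathcal E_i(f,f)$, we also have
$$
\mathcal E_i(f)\le e^b\mu(f_0^2)\quad\text{whenever } f-f_0\text{ does not depend on segment }i. \tag{5}
$$

### B. A Weighted Bochner Inequality

For $u\in L^2(\mu)$, put
$$
u_i=A_iu,\qquad H_{ij}=\sum_{a\ni i,j}\phi_a,\qquad \Gamma_{ij}=\mu\bigl(e^{H_{ij}}u_iu_j\bigr).
$$
Note that $\Gamma_{ii}=\mathcal E_i(u)$.

**Lemma 1.** *If $i\ne j$ are not adjacent, then $\Gamma_{ij}\ge0$. If they are adjacent, then $2\Gamma_{ij}\ge-e^{b-3}[\mathcal E_i(u)+\mathcal E_j(u)]$.*

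*Proof.* We have
$$
\Gamma_{ij}=Z^{-1}\nu\bigl(e^{H-H_i-H_j+H_{ij}}D_iu\,D_ju\bigr).
$$
The exponential weight depends on neither segment. We therefore condition $\nu$ on all sites outside both.

Non-adjacent segments are then independent. So $D_i$ and $D_j$ are commuting orthogonal projections, which gives the first claim.

For adjacent segments, the conditional law is a Markov chain in time. Each forward or backward kernel dominates $1/\tau$ times a fixed probability measure, so its Dobrushin coefficient is at most $1-1/\tau$. An $\ell$-step kernel composed with its reversal is self-adjoint and has Dobrushin coefficient at most $(1-1/\tau)^{2\ell}\le e^{-6}$. This also bounds its $L^2$ norm on mean-zero functions. States $\ell$ steps apart thus have maximal correlation at most $e^{-3}$.

The parts of the two segments outside their overlap are $\ell$ steps apart, unless one of them is empty. By the Markov property, $\|E_iE_j\|\le e^{-3}$ on mean-zero functions, and so $\|E_i+E_j\|\le1+e^{-3}$ there. As in [17], it follows that $(D_i+D_j)^2\ge(1-e^{-3})(D_i+D_j)$. Equivalently,
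$$
D_iD_j+D_jD_i\ge-e^{-3}(D_i+D_j).
$$
Finally, the exponential weight is at most $e^be^{H-H_i}$ and at most $e^be^{H-H_j}$. ∎

**Lemma 2.** *Let $\theta_i=e^{2s_i}$, where $|s_i-s_j|\le1/2$ whenever $\varrho(i,j)\le1$. For every admissible $\mu$,*
$$
\sum_i\theta_i\,\mu(u_i\,Au)\ge\frac12\sum_i\theta_i\mathcal E_i(u). \tag{6}
$$
*Consequently, $A\ge1/2$ on mean-zero functions, and*
$$
|\operatorname{Cov}_\mu(f,h)|\le2\Bigl(\sum_i\theta_i\mathcal E_i(f)\Bigr)^{1/2}\Bigl(\sum_i\theta_i^{-1}\mathcal E_i(h)\Bigr)^{1/2}. \tag{7}
$$

*Proof.* For symmetric matrices, write $X\ll Y$ if both $Y+X$ and $Y-X$ are positive semidefinite. Let $\circ$ be the entrywise product. If $X\ll Y$ and $X'\ll Y'$, then $X\circ X'\ll Y\circ Y'$. This follows from Schur's product theorem and the identity
$$
2(Y\circ Y'\pm X\circ X')=(Y+X)\circ(Y'\pm X')+(Y-X)\circ(Y'\mp X').
$$
Hence $\ll$ is preserved by entrywise power series with non-negative coefficients. All functions and quotients of matrices below are entrywise.

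Fix $x$, and let $1_a$ be the indicator vector of $\{i:i\in a\}$. Then
$$
\mathbf H:=(H_{ij}(x))=\sum_a\phi_a(x)1_a1_a^{\mathsf T}\ \ll\ \mathbf B:=\lambda\sum_a1_a1_a^{\mathsf T},
$$
and $0\le\mathbf B_{ij}\le b$.

Put $\mathbf C_{ij}=\cosh(s_i-s_j)$, and let $s_a$ be the midpoint of the range of $(s_i)_{i\in a}$. Define vectors
$$
c_a(i)=1_a(i)\cosh(s_i-s_a),\qquad d_a(i)=1_a(i)\sinh(s_i-s_a).
$$
The addition formulae give
$$
\mathbf C\circ\mathbf H=\sum_a\phi_a(c_ac_a^{\mathsf T}-d_ad_a^{\mathsf T})\ \ll\ \mathbf B':=\lambda\sum_a(c_ac_a^{\mathsf T}+d_ad_a^{\mathsf T}),
$$
with $0\le\mathbf B'_{ij}\le\cosh(1/2)\mathbf B_{ij}$.

With $\chi(t)=(e^t-1)/t$, define
$$
\mathbf G=\frac{\mathbf B'\circ\chi(\mathbf B)}{2-e^{\mathbf B}}.
$$
This matrix does not depend on $x$. It is positive semidefinite, because $\chi(t)/(2-e^t)$ has non-negative Taylor coefficients and $b<\log2$. Its entries satisfy
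$$
0\le\mathbf G_{ij}\le\cosh(1/2)\frac{e^{1/6}-1}{2-e^{1/6}}<\frac14 .
$$

Since $\mathbf C\circ(e^{\mathbf H}-1)=(\mathbf C\circ\mathbf H)\circ\chi(\mathbf H)$, we get
$$
(\mathbf C-\mathbf G)\circ(e^{\mathbf H}-1)\ \ll\ \mathbf B'\circ\chi(\mathbf B)+\mathbf G\circ(e^{\mathbf B}-1)=\mathbf G .
$$
So $\mathbf C-(\mathbf C-\mathbf G)\circ e^{\mathbf H}$ is positive semidefinite for every $x$. Evaluate its quadratic form at $(e^{s_i}u_i(x))_i$ and integrate. This gives
$$
\sum_i\theta_i\mu(u_iAu)\ge\sum_{i,j}k_{ij}\Gamma_{ij},\qquad k_{ij}=e^{s_i+s_j}(\mathbf C_{ij}-\mathbf G_{ij}).
$$
Here $0\le k_{ij}\le(\theta_i+\theta_j)/2$ and $k_{ii}\ge3\theta_i/4$.

Each segment is adjacent to at most two others, and for such pairs $k_{ij}\le\frac{1+e}2\min(\theta_i,\theta_j)$. By Lemma 1, the right-hand side is at least
$$
\Bigl[\tfrac34-(1+e)e^{b-3}\Bigr]\sum_i\theta_i\mathcal E_i(u).
$$
The bracket exceeds $1/2$, which proves (6).

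Taking $\theta_i\equiv1$ gives $A^2\ge A/2$. The kernel of $A$ consists of the constants, since the segments cover $W$ and $\mu$ is equivalent to a product measure. This proves the gap.

Finally, solve $Au=f-\mu(f)$. The left-hand side of (6) is then $\sum_i\theta_i\mathcal E_i(u,f)$. By Cauchy–Schwarz, $\sum_i\theta_i\mathcal E_i(u)\le4\sum_i\theta_i\mathcal E_i(f)$. Since $\operatorname{Cov}_\mu(f,h)=\sum_i\mathcal E_i(u,h)$, a second application of Cauchy–Schwarz gives (7). ∎

### C. Influence of the Boundary

**Lemma 3.** *Let $|f|\le1$ depend on the sites in $\Lambda\subseteq W$, and put $\delta=|\mathbb Q_W^\xi(f)-\mathbb Q_W^{\xi'}(f)|$.*

1. *We have $\delta\le22M\sqrt\kappa\,|\Lambda|\,e^{-\varrho(\Lambda,W^c)/4}$, with $M=2b+2\log\tau$. If $W$ contains all times, we may take $M=2b$.*
2. *If $W=\{1,\dots,T\}\times U$, $\Lambda=\{r\}\times J$ and $b\sqrt\Delta\le1/6$, then $\delta\le2\sqrt{|J|}\,e^{-d(J,U^c)/(4R)}$.*

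*Proof.* We may assume that $W^c$ is non-empty. Let $h$ be the logarithm of the ratio of the unnormalised densities for $\xi'$ and $\xi$. The measures $\mu_s\propto e^{sh}\mathbb Q_W^\xi$, $0\le s\le1$, are admissible, and
$$
\frac{d}{ds}\mu_s(f)=\operatorname{Cov}_{\mu_s}(f,h).
$$
It suffices to bound this covariance for each $\mu=\mu_s$.

Let $h_i$ be the sum of the terms of $h$ that involve segment $i$. Then $|h_i|\le M$, and $h_i=0$ unless $\varrho(i,W^c)\le1$.

*Part 1.* Use (7) with $\theta_i=e^{\varrho(i,\Lambda)}$. At most $2|\Lambda|$ segments meet $\Lambda$, and these have $\theta_i\le e$. By (5),
$$
\sum_i\theta_i\mathcal E_i(f)\le2e^{1+b}|\Lambda|,
$$
$$
\sum_i\theta_i^{-1}\mathcal E_i(h)\le e^bM^2e^{-(\varrho(\Lambda,W^c)-1)/2}\sum_ie^{-\varrho(i,\Lambda)/2}.
$$
The maximum that defines $\varrho$ is at least the average of its two terms. The last sum is therefore at most $2\kappa|\Lambda|/(1-e^{-1/4})\le9.05\,\kappa|\Lambda|$. Substituting into (7) proves Part 1.

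*Part 2.* Solve $Au=h-\mu(h)$. For $i=(k,v)$, put $\omega_i=e^{-d(v,U^c)/(4R)}$. For a set $S$ of segments, put $u_S=\sum_{i\in S}u_i$ and $\omega_S=\max_{i\in S}\omega_i$. With norms in $L^2(\mu)$, define
$$
\zeta=\max_{S\ne\emptyset}\frac{\|u_S\|}{\sqrt{|S|}\,\omega_S}.
$$
Let $S$ attain the maximum, and write $\Omega=|S|\omega_S^2$. Then
$$
\zeta^2\Omega=\|u_S\|^2=\sum_{i\in S}\mu(u_ih_i)-\sum_{i\in S,\,j\notin S}\Gamma_{ij}+\sum_{i\in S,\,j\notin S}\mu\bigl((e^{H_{ij}}-1)u_iu_j\bigr).
$$
We bound the three terms in turn.

If $h_i\ne0$, then $\omega_i\ge e^{-1/2}$. The first term is thus at most $2b\sqrt e\,\zeta\Omega\le0.55\,\zeta\Omega$.

Adjacent segments have equal weights, and $\mathcal E_i(u)\le e^b\|u_i\|^2$. By Lemma 1, the second term, with its sign, is at most $2e^{2b-3}\zeta^2\Omega\le0.14\,\zeta^2\Omega$.

For the third term, expand the exponential. With $I$ the set of segments common to $a_1,\dots,a_n$, the term equals
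$$
\sum_{n\ge1}\frac1{n!}\sum_{a_1,\dots,a_n}\mu\bigl(\phi_{a_1}\cdots\phi_{a_n}\,u_{I\cap S}\,u_{I\setminus S}\bigr).
$$
We have $|I|\le2\Delta$, and $\omega_I\le\sqrt e\,\omega_S$ whenever $I$ meets $S$. Each expectation is therefore at most $\lambda^n\zeta^2\omega_S^2\sqrt{2e\Delta}\,|I\cap S|$. Also,
$$
\lambda^n\sum_{a_1,\dots,a_n}|I\cap S|\le b^n|S|.
$$
So the third term is at most $(e^b-1)\sqrt{2e\Delta}\,\zeta^2\Omega\le0.43\,\zeta^2\Omega$.

Together these give $\zeta\le0.55/0.43<1.3$. Let $S'$ be the set of at most $2|J|$ segments that meet $\Lambda$. Then
$$
|\operatorname{Cov}_\mu(f,h)|=|\mu(fu_{S'})|\le1.3\sqrt{2|J|}\,e^{-d(J,U^c)/(4R)},
$$
which proves Part 2. ∎

### D. Entropy

For a set $S$ of sites, let $\operatorname{Ent}_Sf$ be the $\mu$-average of the entropy of $f$ conditional on the sites outside $S$. In particular, $\operatorname{Ent}_Wf=\mu(f\log f)-\mu(f)\log\mu(f)$. All densities below are bounded away from zero and infinity.

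Put $c_*=1+2\log\tau$. The terms $\log q_v$ and $\phi_a$ that involve a given site have total oscillation at most $2\log\tau+4\Delta\lambda\le c_*$.

The next proof adapts arguments of [18] (Step 1) and [19] (Steps 2 and 3).

**Lemma 4.** *For admissible $\mu$, we have $\operatorname{Ent}_Wf\le C_*\sum_{z\in W}\operatorname{Ent}_{\{z\}}f$, where $C_*=(6e^{1+c_*}\Delta^2)^{10\ell}$.*

*Proof. Step 1.* Put $\alpha=10\ell$. For single-site functions $f_z$, (7), (5) and Cauchy–Schwarz give
$$
\operatorname{Var}_\mu\Bigl(\sum_zf_z\Bigr)\le8\ell e^b\sum_z\operatorname{Var}_\mu(f_z)\le\alpha\sum_z\operatorname{Var}_\mu(f_z). \tag{8}
$$
We claim that the single-site marginals of any $\eta=f\mu$ satisfy
$$
\sum_z\mathrm{KL}(\eta_z\,|\,\mu_z)\le\alpha\,\mathrm{KL}(\eta\,|\,\mu). \tag{9}
$$

Partition the state space of each site into finitely many sets of positive mass. Let $\Psi$ be the Legendre transform of $(h_z)\mapsto\log\mu(e^{\sum_zh_z})$, where each $h_z$ is constant on these sets.

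Every product of partition sets has positive mass. Hence every family $\mathbf m=(\mathbf m_z)$ of positive probability vectors is the family of marginals of some single-site tilt $\mu'$. Applying (8) to $\mu'$, the second derivative of $\Psi$ at $\mathbf m$ in a direction $(\delta_z)$ is
$$
\sup_{(f_z)}\Bigl\{2\sum_z\delta_z(f_z)-\operatorname{Var}_{\mu'}\Bigl(\sum_zf_z\Bigr)\Bigr\}\ \ge\ \frac1\alpha\sum_z\sum_k\frac{\delta_z(k)^2}{\mathbf m_z(k)}.
$$
The right-hand side is the second derivative of $\alpha^{-1}\sum_z\mathrm{KL}(\mathbf m_z\,|\,\mu_z)$, computed on the partitions. Both functions vanish to first order at the marginals of $\mu$, so $\Psi$ dominates the other.

By the variational formula for entropy, $\mathrm{KL}(\eta\,|\,\mu)$ is at least $\Psi$ evaluated at the marginals of $\eta$. Taking the supremum over partitions proves (9).

*Step 2.* Let $S$ contain each site independently with probability $p$, and put $\varphi(p)=\mathbb E\operatorname{Ent}_Sf$. Differentiation gives
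$$
p\,\varphi'(p)=\mathbb E\sum_{z\in S}\bigl(\operatorname{Ent}_Sf-\operatorname{Ent}_{S\setminus\{z\}}f\bigr).
$$
By the chain rule, each difference is the entropy of a single-site marginal, conditional on the sites outside $S$. Applying (9) to the conditioned measures gives $p\varphi'(p)\le\alpha\varphi(p)$. Hence $\operatorname{Ent}_Wf\le p^{-\alpha}\varphi(p)$.

*Step 3.* Join two sites if they lie in a common support. This graph has degree at most $3\Delta^2$.

Given the sites outside $S$, the connected components of $S$ are independent. The law of a component of size $k$ has a log-density with respect to $\bigotimes\gamma_z$ of oscillation at most $c_*k$. Tensorisation of entropy and the Holley–Stroock perturbation bound give
$$
\operatorname{Ent}_Sf\le\sum_{z\in S}e^{c_*k(z)}\operatorname{Ent}_{\{z\}}f,
$$
where $k(z)$ is the size of the component of $z$.

At most $(3e\Delta^2)^k$ connected sets of size $k$ contain $z$. For $p=(6e^{1+c_*}\Delta^2)^{-1}$, the expected coefficient of each $\operatorname{Ent}_{\{z\}}f$ is thus at most $\sum_{k\ge1}2^{-k}=1$. Combining this with Step 2 proves the lemma. ∎

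### E. Finite-Sample Error

*Proof of Proposition 2.* Fix a cell and let $\mu=\mathbb Q_W^\xi$. One step of Algorithm 1 has transition operator
$$
P=\frac1{n_W}\sum_iP_i,\qquad P_i=I-e^{-b}A_i .
$$

*Stationary variance.* By (5) and Lemma 2, $0\le P\le1-1/(3n_W)$ on mean-zero functions. A sweep therefore has norm at most $e^{-1}$ there. For a stationary chain,
$$
\operatorname{Var}(\hat f)\le\frac{1+e^{-1}}{1-e^{-1}}\cdot\frac{\operatorname{Var}_\mu(f)}N\le\frac{9\operatorname{Var}_\mu(f)}{4N}. \tag{10}
$$

*Burn-in.* Let $\Pi_i$ redraw segment $i$ from its conditional law under $\mu$. Since $|H_i|\le b$, we have $P_i\ge e^{-4b}\Pi_i\ge\Pi_i/2$ as kernels. So $P_i$ is the average of $\Pi_i$ and another $\mu$-invariant kernel. For $\eta=f\mu$, convexity gives
$$
\mathrm{KL}(\eta P_i\,|\,\mu)\le\mathrm{KL}(\eta\,|\,\mu)-\tfrac12\operatorname{Ent}_if .
$$
Also $\sum_z\operatorname{Ent}_{\{z\}}f\le2\ell\sum_i\operatorname{Ent}_if$, because $\operatorname{Ent}_S$ increases with $S$. By Lemma 4, each step contracts relative entropy by the factor $1-1/(4\ell C_*n_W)$.

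The initial relative entropy is at most $c_*|W|$. By Pinsker's inequality, a suitable $c_0=c_0(\tau,\Delta)$ makes the total variation distance after burn-in at most $e^{-L}$. We can thus couple the retained chain to a stationary chain, independently for each cell, so that they differ with probability at most $e^{-L}$. The two estimates of $f$ then differ by at most $2\|f\|_\infty e^{-L/2}$ in root mean square.

*Bias.* The value $\mathbb Q_T(f)$ is an average of $\mathbb Q_W^{\xi'}(f)$ over $\xi'$, and $\varrho(\Lambda,W^c)\ge L-1/2$. Part 1 now follows from (10), the coupling and Lemma 3.1.

*Additive functionals.* Each $f_{t,v}$ depends on at most $\Delta+1$ sites, all within distance $1/2$ of $(t,v)$. Summing the bias and coupling errors over the $TV$ terms gives the second term in Part 2.

Each term of (3) involves at most $2\Delta$ segments, and each segment is involved in at most $2\ell\Delta$ terms. By (5) and (7), the sum of the terms in a cell has $\mu$-variance at most $4\Delta e^b(2\ell\Delta)^2$ times the size of the cell. The stationary chains are independent, so (10) gives a total variance of order $TV/N$. ∎

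### F. Bias of the Blocked Smoother

*Proof of Proposition 3.* The blocked filter factorises as $\tilde\pi_{t,\mathcal N(K)}=\tilde\pi_{t,K}\otimes\tilde\pi_{t,\mathcal N(K)\setminus K}$. Each denominator in (4) cancels against the integral that defines $\tilde\pi_{t+1,K}$. This leaves
$$
\bar{\mathbb Q}_T(dx)\propto\prod_{t=1}^T\gamma_{t,K}(dx_{t,K})\prod_{t=1}^{T-1}p_K(x_{t,\mathcal N(K)},x_{t+1,K})\,\tilde\pi_{t,\mathcal N(K)\setminus K}(dx_{t,\mathcal N(K)\setminus K}).
$$

Put $U=K\setminus\partial K$ and $W=\{1,\dots,T\}\times U$. A component $v\in U$ enters only the transitions $p_w$ with $w\in\mathcal N(v)\subseteq K$. Hence $\bar{\mathbb Q}_T$ and $\mathbb Q_T$ have the same conditional laws $\mathbb Q_W^\xi$ on $W$.

If $J$ meets $\partial K$, both bounds are trivial. Otherwise, both integrals are averages of $\mathbb Q_W^\xi(f)$ over $\xi$. Every path from $J$ to $K^c$ meets $\partial K$, so $d(J,U^c)=d(J,\partial K)$.

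Lemma 3.1, with $M=2b\le1/3$ and $\varrho(\Lambda,W^c)=d(J,\partial K)/(2R)$, gives Part 1. The hypothesis of Part 2 implies $b\sqrt\Delta\le1/6$, so Lemma 3.2 gives Part 2. ∎
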